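# A characterization of strong metric subregularity in mathematical programming with infinitely many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give necessary and sufficient conditions for strong metric subregularity (SMSr) of the Karush-Kuhn-Tucker (KKT) system in Banach spaces. For an arbitrary closed convex constraint set and data with locally Lipschitz derivatives, SMSr holds exactly when a quadratic version of Robinson's condition is satisfied and the primal estimate holds for linear perturbations of the cost alone. We make this criterion explicit for smooth problems with an operator equation and inequalities indexed by a compact subset of $\mathbb R^m$. Here we assume twice epi-differentiability with respect to the index, perturb the inequalities in the Lipschitz norm, and measure their multipliers in the dual norm. SMSr is then equivalent to an extended strict Mangasarian-Fromovitz condition together with uniform noncriticality. At a local minimizer, noncriticality can be replaced by a second-order sufficient condition with a curvature term, and these conditions also make all slightly perturbed systems solvable. For finitely many inequalities we recover the theorem of Osmolovskii and Veliov and obtain its converse at local minimizers.

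**Keywords:** mathematical programming, semi-infinite programming, Karush-Kuhn-Tucker conditions, strong metric subregularity, constraint qualification

## 1. Introduction

Throughout the paper, $X$ and $W$ are real Banach spaces and $P\subset W$ is closed and convex. The mappings $f_0:X\to\mathbb R$ and $G:X\to W$ have locally Lipschitz Fréchet derivatives. We study the problem

$$\min f_0(x)\quad\text{subject to}\quad G(x)\in P. \tag{1}$$

Let $L(x,\lambda)=f_0(x)+\langle\lambda,G(x)\rangle$ for $\lambda\in W^*$. Let $N_P(z)$ be the normal cone of convex analysis, which is empty for $z\notin P$. If the cost is replaced by $f_0(x)-\langle\zeta,x\rangle$ and the constraint by $G(x)-u\in P$, the KKT system becomes

$$L_x(x,\lambda)=\zeta,\qquad \lambda\in N_P(G(x)-u). \tag{2}$$

The *optimality mapping* $F:X\times W^*\rightrightarrows X^*\times W$ assigns to $(x,\lambda)$ all pairs $(\zeta,u)$ for which (2) holds. We fix a KKT point $(\hat x,\hat\lambda)$, so that $0\in F(\hat x,\hat\lambda)$.

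**Definition 1** *We say that $F$ is* strongly metrically subregular *(SMSr) at $(\hat x,\hat\lambda)$ for zero if, for some $\kappa$,*

$$\|x-\hat x\|+\|\lambda-\hat\lambda\|\le\kappa(\|\zeta\|+\|u\|) \tag{3}$$

*whenever $(x,\lambda,\zeta,u)$ satisfies (2) and is sufficiently close to $(\hat x,\hat\lambda,0,0)$.*

Our principal instance of (1) is

$$\min f_0(x)\quad\text{subject to}\quad g(x)=0,\quad f(x,t)\le0\ \ (t\in T), \tag{4}$$

where $g$ maps $X$ into a Banach space $Y$ and $T\subset\mathbb R^m$ is nonempty and compact. Let $\mathrm{Lip}(T)$ be the space of Lipschitz functions on $T$, normed by the sum of the maximum norm and the Lipschitz constant. We take

$$W=Y\times\mathrm{Lip}(T),\qquad P=\{0\}\times\{\xi:\xi\le0\},\qquad G(x)=(g(x),f(x,\cdot)).$$

A nonnegative functional on $\mathrm{Lip}(T)$ is continuous in the maximum norm, so it is a finite measure. With $\lambda=(y^*,\mu)$ and $u=(\eta,\xi)$, system (2) therefore reads

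$$\begin{gathered} f_0'(x)+g'(x)^*y^*+\int_T f_x(x,t)\,d\mu(t)=\zeta,\qquad g(x)=\eta,\\ f(x,\cdot)\le\xi,\qquad \mu\ge0,\qquad \int_T(f(x,t)-\xi(t))\,d\mu(t)=0. \end{gathered}\tag{5}$$

The dual norm on measures is the bounded Lipschitz norm $\|\cdot\|_{BL}$.

For finite $T$, Osmolovskii and Veliov (2021a), Theorems 4 and 5, derive SMSr from the strict Mangasarian-Fromovitz condition and the coercivity of $L_{xx}$ on the critical cone. Osmolovskii and Veliov (2021b) give a version with two norms, still for finitely many inequalities; see also the survey by Jork, Osmolovskii and Veliov (2024). For general convex constraints, Bonnans and Shapiro (2000), Theorem 5.9, and Kanzow and Steck (2018), Theorem 3.2, use the strict Robinson condition and the coercivity of $L_{xx}$ on an enlarged critical cone. All these conditions are sufficient ones.

Characterizations are known in finite dimensions for sets $P$ with a suitable second-order structure. See Dontchev and Rockafellar (1998) for nonlinear programs, Ding, Sun and Zhang (2017) and Mordukhovich and Sarabi (2019) for $C^2$-cone reducible sets, and Mohammadi, Mordukhovich and Sarabi (2019) for parabolically regular sets. The last two papers already separate the stability of the multiplier from a primal condition. For finite-dimensional convex problems, related results are due to Nghia and Pham (2026) and Li and Li (2026).

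The present paper has two main results.

- Theorem 2 characterizes SMSr for problem (1). It needs no second derivatives, no compactness and no structure of $P$ beyond closedness and convexity. It identifies the exact qualification condition, and shows that under this condition perturbations of the constraints need not be examined.
- Theorem 3 gives an explicit second-order characterization for problem (4), under Assumptions 1 and 2 of Section 3. The active index set may be infinite, and no reduction to finitely many constraints is assumed. At local minimizers, the theorem also yields solvability of the perturbed systems.

Theorem 3 contains the result of Osmolovskii and Veliov (2021a). It also applies to problems in which the strict Robinson condition fails and $L_{xx}$ is negative on the critical cone (Remark 2). We do not treat the setting with two norms.

Several ingredients come from earlier work. The curvature term in Section 3 expresses the envelope-like effect of Kawasaki (1988); see also Bonnans and Shapiro (2000), Section 5.4. Shapiro (1994) gives sufficient conditions for Lipschitz stability of the primal solutions of semi-infinite programs. Wachsmuth and Walter (2024) study quadratic growth in the norm $\|\cdot\|_{BL}$ for optimization over measures and show that it forces finite support. The finiteness assertion in our Proposition 3 is the analogue for multipliers, and the first implication in Proposition 1 is close to their Lemma 4.6.

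## 2. Preliminaries

This section concerns the general problem (1). The letter $C$ denotes constants that may change from line to line. Put

$$\hat z=G(\hat x),\quad A=G'(\hat x),\quad \psi(z)=\langle\hat\lambda,\hat z-z\rangle,\quad \sigma(\lambda)=\sup_{z\in P}\langle\lambda,z-\hat z\rangle .$$

Then $\psi\ge0$ on $P$ and $\sigma\ge0$ on $W^*$. We use four classical facts.

**(F1)** (Ekeland, 1974) Let $\phi$ be lower semicontinuous on a closed subset of $X$, let $\phi(x)\le\inf\phi+\varepsilon$ with both sides finite, and let $\rho>0$. Then some $\bar x$ with $\|\bar x-x\|\le\rho$ and $\phi(\bar x)\le\phi(x)$ minimizes $\phi+(\varepsilon/\rho)\|\cdot-\bar x\|$ on that subset.

**(F2)** (Brøndsted and Rockafellar, 1965) If $\sigma(\lambda)\le\varepsilon^2$, there are $z\in P$ and $\lambda'\in N_P(z)$ with $\|z-\hat z\|\le\varepsilon$ and $\|\lambda'-\lambda\|\le\varepsilon$.

**(F3)** (Robinson, 1976a) If a closed convex subset of $X\times W$ has a bounded projection on $X$, then its projection $U$ on $W$ satisfies $\operatorname{int}\overline U=\operatorname{int}U$.

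**(F4)** (Robinson, 1976b; Bonnans and Shapiro, 2000, Sections 2.3 and 3.1) Assume Robinson's condition $0\in\operatorname{int}(\hat z+AX-P)$. Then, for $(x,u)$ near $(\hat x,0)$,

$$\operatorname{dist}\big(x,\{x':G(x')-u\in P\}\big)\le C\operatorname{dist}(G(x)-u,P).$$

Suppose also that $\phi$ is $C^1$ and that $x$ locally minimizes $\phi+\varepsilon\|\cdot-x\|$ subject to $G(\cdot)-u\in P$, where $\varepsilon\ge0$. Then $\|\phi'(x)+G'(x)^*\lambda\|\le\varepsilon$ for some $\lambda\in N_P(G(x)-u)$. This is the convex multiplier rule for the linearized problem at $x$, where Robinson's condition persists.

**Definition 2** *The* quadratic Robinson condition *(QR) holds if there are $M,s_0>0$ such that, whenever $0<s\le s_0$ and $\|u\|\le s$, some $h\in X$ and $z\in P$ satisfy*

$$z=\hat z+Ah+u,\qquad \|h\|\le Ms,\qquad \psi(z)\le Ms^2. \tag{6}$$

Condition (QR) implies Robinson's condition. The strict Robinson condition is Robinson's condition for the set $\{z\in P:\psi(z)=0\}$. By (F4), applied to this set and the affine map $h\mapsto\hat z+Ah$, it gives (6) with $\psi(z)=0$. Thus (QR) lies between the two classical conditions.

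**Proposition 1** *Condition (QR) holds if and only if there are $c,\rho>0$ such that*

$$c\|w\|^2\le\sigma(\hat\lambda+w)+\|A^*w\|^2\qquad\text{for all } w\in W^*,\ \|w\|\le\rho. \tag{7}$$

*If $F$ is SMSr, then (QR) holds.*

**Proof** Under (6) we have $\langle w,u\rangle=\langle\hat\lambda+w,z-\hat z\rangle+\psi(z)-\langle A^*w,h\rangle$. Hence (QR) gives

$$s\|w\|\le\sigma(\hat\lambda+w)+Ms^2+Ms\|A^*w\|\qquad(w\in W^*,\ 0<s\le s_0). \tag{8}$$

Bound the last term by $M^2s^2+\|A^*w\|^2$ and take $s=\|w\|/(2M+2M^2)$. This yields (7).

Conversely, assume (7). Set $M=\max\{8/c,\,2\sqrt{3/c}\}$ and fix $0<s\le c\rho/4$. Let $U$ be the convex set of all $u\in W$ for which (6) is solvable. We claim that $\sup_{u\in U}\langle w,u\rangle\ge2s\beta$ whenever $\|w\|=\beta:=4s/c$.

If $\|A^*w\|^2\ge c\beta^2/3$, it suffices to use $u=-Ah$ with $\|h\|\le Ms$. Otherwise $\sigma(\hat\lambda+w)>2s\beta$, so $\langle w,z-\hat z\rangle>2s\beta+\psi(z)$ for some $z\in P$. Move $z$ towards $\hat z$ until $\langle w,z-\hat z\rangle=2s\beta$. The inequality $\psi(z)\le\langle w,z-\hat z\rangle$ is preserved, so $\psi(z)\le Ms^2$ and $z-\hat z\in U$. This proves the claim.

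By separation, $\overline U$ contains the ball of radius $2s$ about zero. By (F3), applied to the pairs $(h,u)$ in (6), $U$ contains the ball of radius $s$. Thus (QR) holds.

For the last assertion we use the usual variational passage from subregularity to quadratic growth (compare Aragón Artacho and Geoffroy, 2008). If (7) fails, there are $w_n$ with $0<\beta_n:=\|w_n\|\to0$ and

$$\sigma(\hat\lambda+w_n)+\|A^*w_n\|^2\le\beta_n^2/n^2 .$$

By (F2), there are $z_n$ and $\lambda_n\in N_P(z_n)$ with $z_n-\hat z=o(\beta_n)$ and $\lambda_n-\hat\lambda-w_n=o(\beta_n)$. Then $(\hat x,\lambda_n)$ solves (2) for $u=\hat z-z_n$ and $\zeta=A^*(\lambda_n-\hat\lambda)$. Both perturbations are $o(\beta_n)$, so (3) fails. □

**Proposition 2** *Under (QR), every solution of (2) with $(x,\zeta,u)$ sufficiently close to $(\hat x,0,0)$ satisfies*

$$\|\lambda-\hat\lambda\|\le C(\|x-\hat x\|+\|\zeta\|+\|u\|).$$

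**Proof** Let $e>0$ be small, with $e\ge\|x-\hat x\|+\|\zeta\|+\|u\|$. Put $w=\lambda-\hat\lambda$ and $z=G(x)-u$. For a fixed $C_1>0$,

$$\sigma(\lambda)=\langle\lambda,z-\hat z\rangle\le\langle w,z-\hat z\rangle\le C_1e\|w\|,$$

$$\|A^*w\|=\|\zeta-L_x(x,\hat\lambda)-(G'(x)-A)^*w\|\le C_1e(1+\|w\|).$$

Insert these bounds in (8) with $s=3C_1e$. If $MC_1e\le1/3$, we obtain $\|w\|\le12MC_1e$. □

To describe the behaviour of the problem at distance $s>0$ from $\hat x$, put

$$J_s(h)=\begin{cases}s^{-2}\big(f_0(\hat x+sh)-f_0(\hat x)\big)&\text{if }\hat x+sh\text{ is admissible in (1)},\\ +\infty&\text{otherwise.}\end{cases}$$

**Definition 3** *Let $\phi_n:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with $\phi_n(0)=0$. A sequence $(h_n)$ is* critical for $(\phi_n)$ *if $\|h_n\|\to1$, the values $\phi_n(h_n)$ are finite and, for some $C\ge0$,*

$$\phi_n(k)\ge\phi_n(h_n)-C\|k-h_n\|^2-o(1) \tag{9}$$

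*uniformly for $k$ in each bounded set.*

Taking $k=0$ shows that $\phi_n(h_n)$ is then bounded above.

**Lemma 1** *If $(\phi_n)$ has a critical sequence, there are $\bar h_n$ with $\|\bar h_n\|\to1$ and numbers $\varepsilon_n\to0$ such that, for large $n$, $\phi_n(\bar h_n)$ is finite and $\bar h_n$ locally minimizes $\phi_n+\varepsilon_n\|\cdot-\bar h_n\|$.*

**Proof** Choose positive $\rho_n\to0$ such that the error in (9) is at most $\rho_n^2$ for $\|k-h_n\|\le1$. On the closed ball of radius $\rho_n$ about $h_n$ we have $\phi_n\ge\phi_n(h_n)-(C+1)\rho_n^2$. Apply (F1) on this ball with $\rho=\rho_n/2$. □

## 3. Statement of the problem

We now turn to problem (4), with $\hat\lambda=(\hat y^*,\hat\mu)$. Fix a closed ball $D\subset\mathbb R^m$ containing $T$ in its interior. Assumptions 1 and 2 below are in force throughout this section.

**Assumption 1** *The mappings $f_0$ and $g$ are $C^2$, the mapping $x\mapsto f(x,\cdot)$ is $C^2$ from $X$ into $C^1(D)$, and $a:=f_x(\hat x,\cdot)$ belongs to $C^1(D;X^*)$.*

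The requirements on $f$ hold, for instance, if $f$ is jointly $C^3$. We write $ah$ for the function $t\mapsto\langle a(t),h\rangle$. By the Arzelà-Ascoli theorem, $h\mapsto ah$ is a compact operator from $X$ into $C^1(D)$. Norms and limits of such functions are taken in $C^1(D)$. Put

$$r=-f(\hat x,\cdot),\qquad I=\{t\in T:r(t)=0\},\qquad S=\operatorname{supp}\hat\mu\subset I .$$

Let $r_T$ equal $r$ on $T$ and $+\infty$ elsewhere. For $t\in S$ and $\tau\in\mathbb R^m$ define

$$q_t(\tau)=\liminf_{s\downarrow0,\ \tau'\to\tau}s^{-2}r_T(t+s\tau').$$

This function is nonnegative, lower semicontinuous and positively homogeneous of degree two, and $q_t(0)=0$.

**Assumption 2** *For all $t\in S$, $\tau\in\mathbb R^m$ and positive $s_n\to0$, there are $\tau_n\to\tau$ with $s_n^{-2}r_T(t+s_n\tau_n)\to q_t(\tau)$.*

In other words, $r_T$ is twice epi-differentiable at each $t\in S$ for the subgradient zero. This is automatic at isolated points of $T$. It also holds if, near $t$, the function $r$ is $C^2$ and $T$ is described by finitely many $C^2$ equations and inequalities satisfying the Mangasarian-Fromovitz condition. Indeed, $r_T$ is then fully amenable, and such functions are twice epi-differentiable (Rockafellar and Wets, 1998, Corollary 13.15). Interior points of $T$ are included. No nondegeneracy of $r''(t)$ is required.

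Call $v\in C^1(D)$ *strict* if

$$v=0\ \text{on }S,\qquad v<0\ \text{on }I\setminus S,\qquad \nabla v(t)\cdot\tau<0\ \text{ whenever } t\in S,\ \tau\ne0,\ q_t(\tau)=0 .$$

Our extension of the strict Mangasarian-Fromovitz condition is the following.

**Condition (MF)**

(a) *The set $S$ is finite, possibly empty.*

(b) *The operator $Eh=(g'(\hat x)h,\,(ah)|_S)$ maps $X$ onto $Y\times\mathbb R^S$.*

(c) *There is $\tilde h\in\ker E$ such that $a\tilde h$ is strict.*

For finite $S$ we write $\hat\mu_t=\hat\mu(\{t\})>0$ for $t\in S$. Let $d(t)=\min\{1,\operatorname{dist}(t,S)\}$, with $d\equiv1$ if $S=\emptyset$. We shall often use the bound $|v|\le\|v\|_{\rm Lip}\,d$ on $T$, valid for Lipschitz functions that vanish on $S$. Let $q_t^*(b)=\sup_\tau\{b\cdot\tau-q_t(\tau)\}$ be the conjugate of $q_t$.

**Lemma 2** *Let $S$ be finite and $v$ strict. Then there are $\gamma,\nu>0$ such that*

$$v\le-\gamma d+\nu r/d\qquad\text{on }T\setminus S. \tag{10}$$

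*Moreover, for each $t\in S$, the function $q_t^*$ is finite and continuous near $\nabla v(t)$.*

**Proof** If (10) fails, there are $t_n\in T\setminus S$ such that, with $d_n=d(t_n)$,

$$v(t_n)/d_n>-1/n+n\,r(t_n)/d_n^2 .$$

The left side is bounded. Hence $r(t_n)=o(d_n^2)$, and $\liminf v(t_n)/d_n\ge0$. We may assume that $t_n\to t\in I$. If $t\notin S$, then $v(t)\ge0$. If $t\in S$, a limit point $\tau$ of $(t_n-t)/d_n$ satisfies $|\tau|=1$, $q_t(\tau)=0$ and $\nabla v(t)\cdot\tau\ge0$. Both cases contradict strictness.

Suppose next that $b_n\to\nabla v(t)$ and $q_t^*(b_n)=+\infty$. Then there are $\tau_n$ with $|\tau_n|\to\infty$ and $q_t(\tau_n)\le b_n\cdot\tau_n$. A limit point $\tau$ of $\tau_n/|\tau_n|$ again satisfies $q_t(\tau)=0$ and $\nabla v(t)\cdot\tau\ge0$, which is impossible. So the convex function $q_t^*$ is finite near $\nabla v(t)$, and hence continuous there. □

**Proposition 3** *For problem (4), conditions (QR) and (MF) are equivalent.*

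**Proof** Assume (MF), and let $u=(\eta,\xi)$ with $\|u\|\le1$. By (b), there is $h_1$ with $\|h_1\|\le C$ and $Eh_1=-(\eta,\xi|_S)$. The function $\xi+ah_1$ vanishes on $S$, so $\xi+ah_1\le C_1d$. Take $\gamma$ from (10) for $v=a\tilde h$, and put

$$h=h_1+(C_1/\gamma)\tilde h,\qquad e=\xi+ah .$$

Then $e=0$ on $S$ and $e\le C_2\min\{d,r/d\}$ on $T\setminus S$, with constants independent of $u$. Considering separately the cases $d\ge C_2s$ and $d<C_2s$, we get $se\le r+C_2^2s^2$ on $T$ for all $s>0$.

Let $\|w\|\le1$ and $\sigma(\hat\lambda+w)<\infty$. Then $\hat\lambda+w=(y^*,\mu)$ with $\mu\ge0$, and $\sigma(\hat\lambda+w)=\int r\,d\mu$. Since $u+Ah=(0,e)$ and $\int e\,d\hat\mu=0$,

$$s\langle w,u+Ah\rangle=s\int e\,d\mu\le\sigma(\hat\lambda+w)+C_2^2s^2(\hat\mu(T)+1).$$

Taking the supremum over $u$ gives (8) for $\|w\|\le1$. This implies (7), and hence (QR).

Conversely, assume (QR) and let $\|(\eta,\xi)\|\le1$. Apply (6) to $s(\eta,\xi)$ and divide by $s$. We obtain $h_s$ with

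$$\|h_s\|\le M,\quad g'(\hat x)h_s=-\eta,\quad ah_s+\xi\le r/s\ \text{ on }T,\quad \int|ah_s+\xi|\,d\hat\mu\le Ms. \tag{11}$$

The last inequality uses that $ah_s+\xi\le0$ on $S$. Along some sequence $s_n\to0$, the functions $ah_{s_n}$ converge to an element $v$ of the compact set $\overline{\{ah:\|h\|\le M\}}$. By (11) and continuity, $v=-\xi$ on $S$.

Every element of the unit ball of $\mathrm{Lip}(S)$ extends to an element of the unit ball of $\mathrm{Lip}(T)$. The unit ball of $\mathrm{Lip}(S)$ therefore lies in the image of a compact set under the continuous restriction map $C^1(D)\to\mathrm{Lip}(S)$. Thus $\mathrm{Lip}(S)$ is finite-dimensional, which proves (a).

Now (11) gives $Eh_s\to-(\eta,\xi|_S)$. So the closure of the image of a ball under $E$ is a neighborhood of zero, and (F3) yields (b).

To prove (c), take $\eta=0$ and $\xi=d/2$. Then $v=0$ on $S$ and $v\le-d/2$ on $I$. Let $t\in S$ and $q_t(\tau)=0$, and choose $\tau_n$ by Assumption 2. By (11), the functions $e_n=ah_{s_n}+d/2$ satisfy

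$$e_n(t+s_n\tau_n)\le o(s_n),\qquad e_n(t)\ge-Ms_n/\hat\mu_t .$$

Subtracting and dividing by $s_n$ gives, in the limit, $\nabla v(t)\cdot\tau+|\tau|/2\le M/\hat\mu_t$. The same holds for every positive multiple of $\tau$, so $\nabla v(t)\cdot\tau\le-|\tau|/2$.

Since $Eh_{s_n}\to0$, by (b) there are $k_n\in\ker E$ with $k_n-h_{s_n}\to0$. Then $ak_n\to v$ and $|ak_n-v|\le o(1)d$ on $T$. Hence $ak_n$ is strict for large $n$. □

For the rest of this section we assume (MF). The *critical cone* is

$$K=\{h\in\ker E:\ ah\le0\text{ on }I\}.$$

For $v\in C^1(D)$ with $v=0$ on $S$ and $v\le0$ on $I$, put

$$\Gamma(v)=\sum_{t\in S}\hat\mu_t\,q_t^*(\nabla v(t)),$$

and put $\Gamma(v)=+\infty$ for all other $v$. The *curvature term* is $\Phi(h)=\Gamma(ah)$ for $h\in K$, and $\Phi(h)=+\infty$ otherwise. Both $\Gamma$ and $\Phi$ are nonnegative, convex, lower semicontinuous and positively homogeneous of degree two, and both vanish at zero. Define

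$$H=L_{xx}(\hat x,\hat\lambda),\qquad \Omega(h)=\langle Hh,h\rangle+2\Phi(h),\qquad J=\Omega/2 .$$

We use two second-order conditions. The first is a uniform version of noncriticality of the multiplier (for this notion see Izmailov and Solodov, 2014). In it, $\partial\Phi$ is the convex subdifferential.

**Condition (NC)** *There is $c>0$ such that $\|Hh+p\|\ge c\|h\|$ for all $h\in K$ and $p\in\partial\Phi(h)$.*

**Condition (SO)** *There is $c_0>0$ such that $\Omega(h)\ge c_0\|h\|^2$ for all $h\in K$.*

The next lemma moves almost critical directions into $K$ while controlling the curvature term. It takes over the role of Hoffman's lemma in the case of finitely many inequalities.

**Lemma 3** *Let $(h_n)$ be bounded, with $g'(\hat x)h_n\to0$, $ah_n\to v$ and $\Gamma(v)<\infty$. Let $0<\theta<1$. Then $v_\theta=(1-\theta)v+\theta a\tilde h$ is strict, and for large $n$ there are $k_n\in K$ such that*

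$$k_n-(1-\theta)h_n-\theta\tilde h\to0,\qquad \Phi(k_n)\to\Gamma(v_\theta)\le\Gamma(v)+\theta\,\Gamma(a\tilde h)<\infty .$$

**Proof** Since $q_t^*(\nabla v(t))$ is finite, $\nabla v(t)\cdot\tau\le0$ whenever $q_t(\tau)=0$. Hence $v_\theta$ is strict. As $Eh_n\to0$, there are $h_n'\in\ker E$ with $h_n'-h_n\to0$. Set $k_n=(1-\theta)h_n'+\theta\tilde h$. Then $ak_n\to v_\theta$ and

$$ak_n\le v_\theta+o(1)d\quad\text{on }T. \tag{12}$$

By (10), $v_\theta\le-\gamma d$ on $I$, so $k_n\in K$ for large $n$. The remaining assertions follow from the second part of Lemma 2 and the convexity of $\Gamma$. □

We now show that $J_s$ converges to $J$ in the bounded epigraphical sense of Attouch and Wets (1991).

**Lemma 4** *Given $R,\varepsilon>0$, the following statements hold for all sufficiently small $s>0$ and all $h$ with $\|h\|\le R$.*

(a) *If $J_s(h)\le R$, there is $k$ with $\|k-h\|\le\varepsilon$ and $J(k)\le J_s(h)+\varepsilon$.*

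(b) *If $J(h)\le R$, there is $k$ with $\|k-h\|\le\varepsilon$ and $J_s(k)\le J(h)+\varepsilon$.*

**Proof** Put $\Phi_s(h)=-s^{-2}\sum_{t\in S}\hat\mu_tf(\hat x+sh,t)$ if $\hat x+sh$ is admissible, and $\Phi_s(h)=+\infty$ otherwise. Taylor's formula for $L(\cdot,\hat\lambda)$ gives

$$J_s(h)=\tfrac12\langle Hh,h\rangle+\Phi_s(h)+o(1)$$

uniformly on bounded sets. The quadratic form is bounded and Lipschitz on such sets. It therefore suffices to prove the lemma with $\Phi_s,\Phi$ in place of $J_s,J$. Fix $\theta\in(0,1)$ with

$$\theta\big(R+\|\tilde h\|+\Gamma(a\tilde h)+\hat\mu(T)\big)<\varepsilon .$$

We need one expansion. Let $x_n=\hat x+s_nh_n$, where $s_n\downarrow0$, $(h_n)$ is bounded and $ah_n\to v$. Then $f(x_n,\cdot)=-r+s_nah_n+O(s_n^2)$ in $C^1(D)$. Consequently, for $t\in S$ and $\tau_n\to\tau$,

$$\frac{f(x_n,t+s_n\tau_n)-f(x_n,t)}{s_n^2}=\nabla v(t)\cdot\tau-\frac{r(t+s_n\tau_n)}{s_n^2}+o(1). \tag{13}$$

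(a) Suppose the assertion fails along sequences $s_n\downarrow0$ and $h_n$. We may assume that $ah_n\to v$ and $\Phi_{s_n}(h_n)\to\ell\le R$. Admissibility of $x_n=\hat x+s_nh_n$ gives $g'(\hat x)h_n\to0$ and $v\le0$ on $I$. For $t\in S$ we have $0\le-f(x_n,t)\le Rs_n^2/\hat\mu_t$, so $v(t)=0$.

If $q_t(\tau)<\infty$, choose $\tau_n$ by Assumption 2. For large $n$ we have $t+s_n\tau_n\in T$, so $f(x_n,t+s_n\tau_n)\le0$. By (13),

$$\liminf\big(-s_n^{-2}f(x_n,t)\big)\ge\nabla v(t)\cdot\tau-q_t(\tau).$$

Taking the supremum over $\tau$ and summing with the weights $\hat\mu_t$ gives $\Gamma(v)\le\ell$. For large $n$, the vectors $k_n$ of Lemma 3 then have the required properties, a contradiction.

(b) Again suppose the assertion fails along $s_n\downarrow0$ and $h_n$, with $ah_n\to v$ and $\Phi(h_n)\to\ell\le R$. Lower semicontinuity gives $\Gamma(v)\le\ell$. Take $k_n$ and $v_\theta$ from Lemma 3, and set $\beta_t=q_t^*(\nabla v_\theta(t))+\theta$ for $t\in S$.

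The mapping $x\mapsto(g(x),f(x,\cdot)|_S)$ has the surjective derivative $E$ at $\hat x$, and its value at $\hat x+s_nk_n$ is $O(s_n^2)$. By Lyusternik's theorem, which is the distance estimate in (F4) for equations, there are $k_n'=k_n+O(s_n)$ such that $x_n=\hat x+s_nk_n'$ satisfies

$$g(x_n)=0,\qquad f(x_n,t)=-s_n^2\beta_t\quad(t\in S).$$

We claim that $x_n$ is admissible for large $n$. By (12) and (10), applied to $v_\theta$,

$$f(x_n,\cdot)\le-r\,(1-\nu s_n/d)-\tfrac12\gamma s_nd+Cs_n^2\quad\text{on }T\setminus S.$$

The right side is nonpositive where $d\ge s_n\max\{\nu,2C/\gamma\}$. So if $f(x_n,t_n)>0$ with $t_n\in T$ for infinitely many $n$, then along a subsequence $t_n=t+s_n\tau_n$ with $t\in S$ and $\tau_n\to\tau$. But (13), applied to $k_n'$, gives

$$\limsup s_n^{-2}f(x_n,t_n)\le-\beta_t+\nabla v_\theta(t)\cdot\tau-q_t(\tau)\le-\theta .$$

This proves the claim.

It follows that $\Phi_{s_n}(k_n')=\Gamma(v_\theta)+\theta\hat\mu(T)$. By the choice of $\theta$, the vectors $k_n'$ have the required properties for large $n$, a contradiction. □

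We say that *quadratic growth* holds if, for some $c>0$,

$$f_0(x)\ge f_0(\hat x)+c\|x-\hat x\|^2\quad\text{for all admissible $x$ near }\hat x. \tag{14}$$

**Theorem 1** *Let Assumptions 1 and 2 and condition (MF) hold. If $\hat x$ is a local minimizer of (4), then $\Omega\ge0$. Quadratic growth holds if and only if (SO) holds.*

**Proof** Suppose (14) holds with some $c\ge0$. Then $J_s(k)\ge c\|k\|^2$ on any given bounded set when $s$ is small. Lemma 4(b) gives $J(h)\ge c\|h\|^2$ for all $h$.

If quadratic growth fails, there are $s_n\to0$ and unit vectors $h_n$ with $J_{s_n}(h_n)\le o(1)$. Lemma 4(a) gives $k_n$ with $\|k_n\|\to1$ and $J(k_n)\le o(1)$. Hence (SO) fails. □

## 4. Strong metric subregularity

We state the main results, comment on them, and then give the proofs. SMSr always refers to the point $(\hat x,\hat\lambda)$ and the value zero.

**Theorem 2** *Consider problem (1), where $P$ is any closed convex set and $f_0,G$ have locally Lipschitz derivatives. The following statements are equivalent.*

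(i) *$F$ is SMSr.*

(ii) *Condition (QR) holds, and there is $\kappa$ such that $\|x-\hat x\|\le\kappa\|\zeta\|$ for all solutions of (2) with $u=0$ and $(x,\zeta)$ near $(\hat x,0)$.*

(iii) *Condition (QR) holds, and there are no positive $s_n\to0$ for which $(J_{s_n})$ has a critical sequence.*

*In this case (3) holds for all solutions of (2) with $(x,\zeta,u)$ near $(\hat x,0,0)$, without any restriction on $\lambda$.*

In particular, (QR) can replace the strict Robinson condition in the known sufficient conditions for problem (1). By Proposition 1, it cannot be weakened further.

**Corollary 1** *Let $f_0$ and $G$ be $C^2$, and put $H=L_{xx}(\hat x,\hat\lambda)$. Suppose there are $c,\gamma>0$ such that $\langle Hh,h\rangle\ge c\|h\|^2$ whenever $Ah$ is tangent to $P$ at $\hat z$ and $\langle f_0'(\hat x),h\rangle\le\gamma\|h\|$. Then $F$ is SMSr if and only if (QR) holds.*

**Theorem 3** *Consider problem (4) under Assumptions 1 and 2.*

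(a) *$F$ is SMSr if and only if (MF) and (NC) hold.*

(b) *The following statements are equivalent:*

- *$\hat x$ is a local minimizer and $F$ is SMSr;*
- *(MF) and quadratic growth hold;*
- *(MF) and (SO) hold.*

(c) *If the statements in (b) hold, there are $\delta,\varepsilon,\kappa>0$ with the following property. Whenever $\|\zeta\|+\|\eta\|+\|\xi\|_{\rm Lip}<\varepsilon$, system (5) has a solution such that $\|x-\hat x\|<\delta$ and $x$ is a local minimizer of the perturbed problem. Moreover, every solution with $\|x-\hat x\|<\delta$ satisfies*

$$\|x-\hat x\|+\|y^*-\hat y^*\|+\|\mu-\hat\mu\|_{BL}\le\kappa\big(\|\zeta\|+\|\eta\|+\|\xi\|_{\rm Lip}\big).$$

**Remark 1** Consider finitely many $C^2$ inequalities $f_i(x)\le0$. Take $T=\{1,\dots,k\}$ and $f(x,t)=\sum_i\chi_i(t)f_i(x)$, with smooth functions $\chi_i$ such that $\chi_i(j)=\delta_{ij}$. Assumptions 1 and 2 hold automatically. We have $q_t(\tau)=+\infty$ for $\tau\ne0$, so $\Phi$ is the indicator function of $K$. Conditions (MF) and (SO) become the strict Mangasarian-Fromovitz condition and the second-order condition of Osmolovskii and Veliov (2021a). Theorem 3 thus contains their Theorems 4 and 5. It adds the converse at local minimizers, a criterion at arbitrary KKT points, and the solvability that they mention as a finite-dimensional result.

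**Remark 2** Let $X=\mathbb R^2$ and $T=[-1,1]$, with no equality constraint, and let

$$f_0(x)=x_2-x_1^2/8,\qquad f(x,t)=tx_1-x_2-(t^+)^2,\qquad t^+=\max\{t,0\}.$$

Take $\hat x=0$ and the Dirac measure $\hat\mu=\delta_0$. Then $I=[-1,0]$ and $q_0(\tau)=(\tau^+)^2$. Both assumptions hold, and (MF) holds with $\tilde h=(1,0)$. On $K=\{h:h_1\ge0,\ h_2=0\}$ we have

$$\langle Hh,h\rangle=-h_1^2/4,\qquad \Omega(h)=h_1^2/4 .$$

So $F$ is SMSr, although the active set is an interval and $H$ is negative on $K\setminus\{0\}$. The strict Robinson condition fails as well. For small $s>0$ it would give $h$ such that $-r+ah+s|\cdot|$ has a maximum at $t=0$, which is impossible because $-r+ah$ is differentiable.

**Remark 3** The Lipschitz norm cannot in general be replaced by a Hölder norm of exponent $\beta<1$, or by the maximum norm ($\beta=0$). Suppose that $\hat\mu$ has an atom at an interior point $t$ of $T$, and that $r$ is $C^2$ near $t$. Put $w=(0,\epsilon(\delta_{t'}-\delta_t))$ with a small fixed $\epsilon>0$, and let $t'\to t$. The right side of (7) is $O(|t'-t|^2)$, while the corresponding dual norm of $w$ is at least a positive multiple of $|t'-t|^\beta$. By Proposition 1, SMSr fails for each of these norms.

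**Remark 4** Assumption 2 cannot be omitted from Theorem 3. Let $T=\{0\}\cup\{\pm2^{-j}:j=0,1,\dots\}$ and

$$f_0(x)=x_2-\tfrac34x_1^2,\qquad f(x,t)=2tx_1-t^2-x_2,$$

with $\hat x=0$ and $\hat\mu=\delta_0$. Here $q_0(\tau)=\tau^2$, condition (MF) holds, and $\Omega(h)=h_1^2/2$ on $K=\{h:h_2=0\}$. Yet $x=(4t/3,\,5t^2/3)$, $\mu=\delta_t$ solves the unperturbed KKT system for every $t\in T$. So $F$ is not SMSr.

**Proof of Theorem 2** The implication (i)⇒(ii) follows from Propositions 1 and 2.

(ii)⇒(iii). Suppose that $(J_{s_n})$ has a critical sequence. By Lemma 1, there are admissible points $x_n$ with $\|x_n-\hat x\|/s_n\to1$ that locally minimize $f_0+\varepsilon_ns_n\|\cdot-x_n\|$ on the admissible set, where $\varepsilon_n\to0$. By (F4), they solve (2) with suitable multipliers, $u=0$ and $\zeta=o(s_n)$. This contradicts (ii).

(iii)⇒(i). We prove the last assertion of the theorem. By Proposition 2, only $\|x-\hat x\|$ has to be estimated. If this estimate fails, there is a sequence of solutions of (2) such that, with the index $n$ suppressed,

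$$0<s:=\|x-\hat x\|\to0,\qquad \|\zeta\|+\|u\|\le\theta s,\qquad \theta=1/n .$$

Put $h=x-\hat x$, $z=G(x)-u$ and $w=\lambda-\hat\lambda$. Proposition 2 gives $w=O(s)$. We shall remove the perturbation $u$ while violating complementarity by only $o(s^2)$.

Apply (QR) to the vector $u/\theta+z-\hat z-Ah$, whose norm is $O(s)$. We obtain $h_1\in X$ and $z_1\in P$ with

$$h_1=O(s),\qquad \psi(z_1)=O(s^2),\qquad z_1-z=A(h_1-h)+u/\theta .$$

Define $x'=x+\theta(h_1-h)$ and $z'=z+\theta(z_1-z)\in P$. Then $z'=G(x)+A(x'-x)$. On the segment $[x,x']$ we have $G'-A=O(s)$, so $G(x')-z'=O(\theta s^2)$.

By (F4), there is an admissible point $\tilde x=x'+O(\theta s^2)$. It satisfies $\tilde x-x=o(s)$ and $G(\tilde x)=z'+o(s^2)$. Since $\psi(z)\ge0$,

$$\langle\lambda,z-G(\tilde x)\rangle=\theta\big(\langle w,z-z_1\rangle-\psi(z)+\psi(z_1)\big)+o(s^2)\le o(s^2). \tag{15}$$

Near $\hat x$, the mappings $L_x(\cdot,\lambda)$ have a common Lipschitz constant $C$. Hence $L_x(\tilde x,\lambda)=\zeta+o(s)=o(s)$.

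Fix $R$ and let $x''$ be admissible with $\|x''-\hat x\|\le Rs$. Because $\lambda\in N_P(z)$, we have $\langle\lambda,z-G(x'')\rangle\ge0$. Together with (15), this gives

$$f_0(x'')-f_0(\tilde x)\ge L(x'',\lambda)-L(\tilde x,\lambda)-o(s^2)\ge-C\|x''-\tilde x\|^2-o(s^2)$$

uniformly in $x''$. The vectors $(\tilde x-\hat x)/s$ thus form a critical sequence for the functions $J_s$, contrary to (iii). □

**Proof of Corollary 1** Necessity is part of Proposition 1. Assume (QR) and suppose that Theorem 2(ii) fails. Then there is a sequence of solutions of (2) with $u=0$, $h=x-\hat x$, $0<s=\|h\|\to0$ and $\zeta=o(s)$. Put $z=G(x)$ and $w=\lambda-\hat\lambda$, so that $w=O(s)$ by Proposition 2. We have $Hh+A^*w=o(s)$ and $Ah=z-\hat z+O(s^2)$. Therefore

$$\langle Hh,h\rangle+\psi(z)\le\langle Hh,h\rangle+\langle w,z-\hat z\rangle=o(s^2).$$

In particular, $\psi(z)=O(s^2)$ and $\langle Hh,h\rangle\le o(s^2)$.

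Apply (QR) to $\hat z+Ah-z=O(s^2)$, obtaining $h_1=O(s^2)$ and $z_1\in P$. For $k=h+h_1$, the vector $Ak=(z-\hat z)+(z_1-\hat z)$ is tangent to $P$ at $\hat z$. Also $\langle f_0'(\hat x),k\rangle=\psi(z)+\psi(z_1)=O(s^2)$. But $\|k\|/s\to1$ and $\langle Hk,k\rangle\le o(s^2)$, which contradicts the hypothesis. □

**Proof of Theorem 3** (a) By Theorem 2 and Proposition 3, we may assume (MF). It remains to show that (NC) fails exactly when some $(J_{s_n})$ has a critical sequence.

*Step 1. For any positive $s_n\to0$, the sequence $(J_{s_n})$ has a critical sequence if and only if the constant sequence $(J)$ has one.*

Denote these two sequences of functions, in either order, by $(\phi_n)$ and $(\tilde\phi_n)$. Let $(h_n)$ be critical for $(\phi_n)$. The values $\phi_n(h_n)$ are bounded above, so Lemma 4 gives $h_n'$ with

$$h_n'-h_n\to0,\qquad \tilde\phi_n(h_n')\le\phi_n(h_n)+o(1).$$

To verify (9) for $\tilde\phi_n$ and $h_n'$, it suffices to consider bounded sequences $(k_n')$ with $\tilde\phi_n(k_n')\le\tilde\phi_n(h_n')$. For such a sequence, the other half of Lemma 4 gives $k_n$ with $k_n-k_n'\to0$ and $\phi_n(k_n)\le\tilde\phi_n(k_n')+o(1)$. Then

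$$\tilde\phi_n(k_n')\ge\phi_n(h_n)-C\|k_n-h_n\|^2-o(1)\ge\tilde\phi_n(h_n')-C\|k_n'-h_n'\|^2-o(1).$$

*Step 2. The sequence $(J)$ has a critical sequence if and only if (NC) fails.*

If it has one, take $\bar h_n$ and $\varepsilon_n$ from Lemma 1. By convexity of $\Phi$, the point $\bar h_n$ minimizes

$$k\mapsto\langle H\bar h_n,k\rangle+\Phi(k)+\varepsilon_n\|k-\bar h_n\| .$$

The convex sum rule gives $p_n\in\partial\Phi(\bar h_n)$ with $\|H\bar h_n+p_n\|\le\varepsilon_n$. So (NC) fails.

Conversely, suppose (NC) fails. By homogeneity, there are unit vectors $h_n$ and $p_n\in\partial\Phi(h_n)$ with $Hh_n+p_n\to0$. The inequality

$$J(k)\ge J(h_n)+\langle Hh_n+p_n,k-h_n\rangle-\tfrac12\|H\|\,\|k-h_n\|^2$$

shows that $(h_n)$ is critical for $(J)$. This proves (a).

(b) The second and third statements are equivalent by Theorem 1. Suppose they hold. Then $\hat x$ is a local minimizer. If $p\in\partial\Phi(h)$, the function $\alpha\mapsto\alpha^2\Phi(h)-\alpha\langle p,h\rangle$ attains its minimum over $\alpha>0$ at $\alpha=1$. Hence $\langle p,h\rangle=2\Phi(h)$ and

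$$\langle Hh+p,h\rangle=\Omega(h)\ge c_0\|h\|^2 .$$

So (NC) holds, and $F$ is SMSr by (a).

Now suppose the first statement holds. Then (MF) and (NC) hold by (a), and $J\ge0$ by Theorem 1. If (SO) failed, there would be unit vectors $h_n$ with $J(h_n)\to0$. They would form a critical sequence for $(J)$, contrary to Step 2.

(c) The estimate follows from Theorem 2. We prove existence by showing that a suitable minimizing sequence has a convergent subsequence.

First, there is $C_1$ such that

$$\tfrac12c_0\|h\|^2\le\langle Hh,h\rangle+C_1\big(\|g'(\hat x)h\|^2+\|ah\|^2\big)\qquad(h\in X). \tag{16}$$

Otherwise there are unit vectors $h_n$ with $g'(\hat x)h_n\to0$, $ah_n\to0$ and $\langle Hh_n,h_n\rangle\le c_0/2$. Lemma 3 with $v=0$ gives $k_n\in K$ with $\limsup\|k_n-h_n\|=O(\theta)$ and $\lim\Phi(k_n)=O(\theta)$. For small $\theta$ this contradicts (SO).

Fix a small $\delta>0$, and let $u=(\eta,\xi)$ and $\zeta$ be sufficiently small, depending on $\delta$. We minimize $\phi(x)=f_0(x)-\langle\zeta,x-\hat x\rangle$ on the closed set

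$$\mathcal F=\{x:\ \|x-\hat x\|\le\delta,\ G(x)-u\in P\}.$$

By (F4), $\mathcal F$ contains a point within distance $C\|u\|$ of $\hat x$. Also, every point of $\mathcal F$ is within distance $C\|u\|$ of an admissible point of (4). Put $e=\|u\|+\|\zeta\|$. Using (14), we obtain

$$\inf_{\mathcal F}\phi\le f_0(\hat x)+Ce,\qquad \phi(x)\ge f_0(\hat x)+c\|x-\hat x\|^2-Ce\quad(x\in\mathcal F).$$

For small $e$, every minimizing sequence therefore eventually lies within distance $\delta/2$ of $\hat x$.

By (F1) and (F4), there are a minimizing sequence $(x_n)$ and multipliers $\lambda_n$ solving (2) for perturbations $(\zeta_n,u)$ with $\zeta_n\to\zeta$. Proposition 2 gives $\|\lambda_n-\hat\lambda\|\le C\delta$ for large $n$. For large $n$ and $j$, put $h=x_n-x_j$. Monotonicity of $N_P$ gives

$$0\le\langle\lambda_n-\lambda_j,G(x_n)-G(x_j)\rangle\le\langle\lambda_n-\lambda_j,G'(x_j)h\rangle+C\delta\|h\|^2 .$$

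Hence, by continuity of the second derivatives,

$$\begin{aligned}\langle\zeta_n-\zeta_j,h\rangle&=\langle L_x(x_n,\lambda_n)-L_x(x_j,\lambda_n),h\rangle+\langle\lambda_n-\lambda_j,G'(x_j)h\rangle\\ &\ge\langle Hh,h\rangle-\omega(\delta)\|h\|^2,\end{aligned}$$

where $\omega(\delta)\to0$ as $\delta\to0$. Since $g(x_n)=g(x_j)$, we also have $\|g'(\hat x)h\|\le C\delta\|h\|$. If $\delta$ was chosen small enough, (16) yields

$$\tfrac14c_0\|x_n-x_j\|^2\le\|\zeta_n-\zeta_j\|\,\|x_n-x_j\|+C_1\|a(x_n-x_j)\|^2 .$$

By compactness, $(ax_n)$ converges along a subsequence, and along it $(x_n)$ is a Cauchy sequence. Its limit $x$ minimizes $\phi$ on $\mathcal F$ and satisfies $\|x-\hat x\|\le\delta/2$. So $x$ is a local minimizer of the perturbed problem, and (F4) with $\varepsilon=0$ supplies multipliers solving (5). □
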